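# Smoothing with a stable Hessian and its price in Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum of $n$ numbers can be approximated with error $O(\ln n)$ by a convex function whose Hessian changes by at most a constant factor over unit distances. This property underlies several fast second-order methods. We determine its price for functions of eigenvalues. For the maximal eigenvalue and the spectral radius of a symmetric $n\times n$-matrix, the least error of a convex approximation whose Hessian changes by at most a factor $K$ is of the order $\sqrt{n/K}$. The lower bound persists when only the diagonal of the matrix is variable. For the matrix $l_p$-norm, $1<p\le\infty$, and fixed $K$, the least error is of the order $n^{\max\{1/p,\,1/2-1/p\}}$. Thus, matrices are as cheap as vectors for $p\le4$, and polynomially more expensive for $p>4$.

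**Keywords:** convex optimization, smoothing technique, maximal eigenvalue, Schatten norms, Hessian stability, quasi-self-concordance, lower bounds.

## 1 Introduction

**Motivation.** Nesterov [13] proved that the entropy smoothing of the maximum and the squared $l_{2p}$-norm keep the Lipschitz constants of their gradients when they are applied to eigenvalues. Hence, the iteration bounds of gradient schemes pass from Linear to Semidefinite Optimization without loss. The logarithmic error of the entropy smoothing cannot be improved in order [14].

The vector function $\ln\sum_i e^{x_i}$ has another useful property. If its argument moves by at most one in the $l_\infty$-norm, then its Hessian changes by at most a factor $e^2$. Therefore, one Hessian is a good preconditioner on a whole ball. Versions of this property are known as quasi-self-concordance [2, 7], second-order robustness [5], and Hessian stability [9]. They lead to fast methods for matrix scaling [5], for $l_\infty$-regression [4], and for minimizing a maximum of Euclidean norms [12].

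Does the maximal eigenvalue admit an equally good approximation? For its entropy smoothing, the third derivative along a line is controlled by the second one [11], but this compares Hessians only in the direction of the displacement. In any case, we are free to choose a different smoothing. We have not seen this question in the literature, and the only lower bounds known to us are the logarithmic ones of [14]. We show that the answer is negative, and we find the exact order of the loss. Our lower bounds concern approximations. They do not restrict methods that work without stability.

**Contents.** In Section 2 we prove a lower bound for stable approximations of the maximal eigenvalue of arrow matrices. In Section 3 we construct approximations that match it, and we extend it to the eigenvalue bound for Max-Cut. In Section 4 we treat the spectral radius of a matrix depending linearly on the design variables, where the size of the matrix can be replaced by its maximal rank. In Section 5 we show that every normalized symmetric norm of eigenvalues requires an error of order at least $n^{1/4}$, and we find the exact order for the $l_p$-norms. The Appendix contains an estimate for the third derivative of $\operatorname{tr}|Z|^p$.

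**Notation.** The space $\mathcal S_n$ of real symmetric matrices carries the spectral norm $\|X\|_\infty=\rho(X)$. We write $\|X\|_{(p)}$ for the $l_p$-norm of the vector of eigenvalues $\lambda(X)$, and $D(y)$ for the diagonal matrix with diagonal $y$. The signs $\lesssim$ and $\asymp$ hide absolute constants, unless stated otherwise.

Let $\epsilon>0$ and $K\ge1$. A convex function $f\in C^2$ on a normed space is an *$\epsilon$-smoothing* of $\phi$ if $\phi\le f\le\phi+\epsilon$. It is *$K$-stable* if
$$\nabla^2f(y)\preceq K\,\nabla^2f(x)\quad\text{whenever }\|x-y\|\le1. \tag{1.1}$$
Denote by $\epsilon_K(\phi)$ the infimum of the errors of $K$-stable smoothings of $\phi$. A convex $f\in C^3$ is *$M$-quasi-self-concordant* ($M$-QSC) if
$$|\nabla^3f(x)[h,h,u]|\le M\|u\|\,\nabla^2f(x)[h,h]\quad\text{for all }x,h,u.$$
Such a function is $e^M$-stable. For positively homogeneous $\phi$, passing to $Rf(x/R)$ multiplies the error and the radius in (1.1) by $R$, and divides $M$ by $R$. In particular, any $M$-QSC $\epsilon$-smoothing has $M\epsilon\ge\epsilon_3(\phi)$.

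We use two standard facts. First, if $\varphi$ is $C^2$ near the eigenvalues $s_i$ of $S$, then $F=\operatorname{tr}\varphi(\cdot)$ is $C^2$ near $S$, and in an eigenbasis of $S$
$$\nabla^2F(S)[H,H]=\sum_{i,j}\frac{\varphi'(s_i)-\varphi'(s_j)}{s_i-s_j}\,H_{ij}^2, \tag{1.2}$$
with $\varphi''(s_i)$ for coinciding eigenvalues (see [8], proof of Proposition 3.1).

Second, let $f(X)=\min_t\Psi(X,t)$, where $\Psi_{tt}>0$ and the minimum is attained at an interior point $t(X)$. Put $\hat H=(H,\nabla t(X)[H])$. Differentiating $\Psi_t(X,t(X))=0$, we get $\nabla^2\Psi[\hat H,(0,1)]=0$. Consequently,
$$\begin{aligned}\nabla^2f(X)[H,H]&=\nabla^2\Psi[\hat H,\hat H]=\min_\tau\nabla^2\Psi[(H,\tau),(H,\tau)],\\ \nabla^3f(X)[H,H,\Delta]&=\nabla^3\Psi[\hat H,\hat H,\hat\Delta],\end{aligned} \tag{1.3}$$
for $\Psi\in C^2$ and $\Psi\in C^3$ respectively.

## 2 Stable smoothing on arrow matrices

For $z,y\in R^N$, define
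$$X(z,y)=\begin{pmatrix}0&z^T\\ z&D(y)\end{pmatrix},\qquad \phi(z,y)=\lambda_{\max}(X(z,y)).$$
For negative $y$ and small $z$, this function is close to $\sum_jz_j^2/|y_j|$. It is flat in $y_j$ at $z_j=0$, and curved in $y_j$ at $z_j=1$. A stable approximation must be curved in both places, and the resulting $N$ errors add up. Let us make this precise.

We call a function *coordinatewise $K$-stable* if (1.1) holds for all pairs of points that differ in only one coordinate, by at most one. The first lemma handles very small errors.

**Lemma 1** *Let $g$ be a coordinatewise $K$-stable $\epsilon$-smoothing of $\max\{0,y_1,\dots,y_N\}$ on $[-1,1]^N$. Then $\epsilon\ge\min\{\frac18,\frac1{16}\sqrt{N/K}\}$.*

**Proof:**
Let $\epsilon\le\frac18$ and $y\in[-\frac12,0]^N$. If we replace $y_j$ by a variable $\tau$, the approximated function becomes $\max\{0,\tau\}$. Hence, the second difference of $g$ at $\tau=0$ with step $4\epsilon$ is at least $2\epsilon$. So, $g_{jj}\ge\frac1{8\epsilon}$ for some $|\tau|\le\frac12$. By stability, $g_{jj}(y)\ge\frac1{8K\epsilon}$.

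Now start at the center of $[-\frac12,0]^N$ and move the coordinates, one at a time, by independent random steps $\pm\frac14$. Each move increases the expectation of $g$ by at least $\frac1{256K\epsilon}$. The total increase is at most $\epsilon$. □

The main step is an inequality in two variables.

**Lemma 2** *Let $g(z,y)$ be convex and $C^2$ on $[-1,1]\times[-4d,0]$, and let $g_{yy}(z,y)\le Kg_{yy}(0,y)$ there. Put*
$$\beta(y)=\tfrac12\int_{-1}^1g(z,y)\,dz-g(0,y),\qquad \gamma=\tfrac12[g(0,0)+g(0,-4d)]-g(0,-2d).$$
*Then $\beta(-d)\le2\beta(-3d)+4K\gamma$.*

**Proof:**
Integration by parts gives
$$\beta=\tfrac14\int_{-1}^1(1-|z|)^2g_{zz}\,dz,\qquad \beta'=\tfrac12\int_{-1}^1\operatorname{sign}(z)(1-|z|)\,g_{zy}\,dz.$$
By convexity, $g_{zy}^2\le g_{zz}g_{yy}$. Therefore, by the Cauchy–Schwarz inequality,
$$\beta'(y)^2\le\beta(y)\int_{-1}^1g_{yy}(z,y)\,dz\le2K\beta(y)\,g_{yy}(0,y).$$
Thus, for any $\eta>0$, the derivative of $\sqrt{\beta+\eta}$ is at most $\sqrt{Kg_{yy}(0,y)/2}$. Integrating and letting $\eta\to0$, we get
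$$\sqrt{\beta(-d)}-\sqrt{\beta(-3d)}\le\Big[Kd\int_{-3d}^{-d}g_{yy}(0,y)\,dy\Big]^{1/2}\le\sqrt{2K\gamma}.$$
The last step uses $\gamma=\frac12\int_{-4d}^0(2d-|y+2d|)\,g_{yy}(0,y)\,dy$. It remains to apply $(a+b)^2\le2a^2+2b^2$. □

The quantities in Lemma 2 are much smaller than the approximation error. In order to estimate them, we add them up over many coordinates.

**Theorem 1** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. If $f$ is a coordinatewise $K$-stable $\epsilon$-smoothing of $\phi$ on the box*
$$B_\epsilon=\{(z,y):\ \|z\|_\infty\le1,\ \|y\|_\infty\le C_0(1+\epsilon)\},$$
*then $\epsilon\ge c_0\sqrt{N/K}$.*

**Proof:**
For $\epsilon<\frac18$, apply Lemma 1 to $f(0,\cdot)$. For $\epsilon\ge\frac18$, choose
$$k=\lceil2\cdot90^3\epsilon^2\rceil,\qquad d=(2k^2/\epsilon)^{1/3}.$$
Then $k\asymp\epsilon^2$, $d\asymp\epsilon$, and $k/d\ge90\epsilon$. We fix $C_0$ so that $4d\le C_0\epsilon$. It suffices to prove $N\le(K+2)k$. Hence, we can assume that $l=N-2k+2$ is positive. By averaging, we can also assume that $f$ is invariant under permutations of the pairs $(z_j,y_j)$.

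Consider pairs of three types, each of which can be passive or active. All random choices are independent.

| Type | Passive | Active |
|---|---|---|
| 1 | $(0,-d)$ | $(\xi,-d)$, with $\xi$ uniform on $[-1,1]$ |
| 2 | $(0,-3d)$ | $(\xi,-3d)$, with $\xi$ uniform on $[-1,1]$ |
| 3 | $(0,-2d)$ | $(0,0)$ or $(0,-4d)$, with equal probabilities |

Take a configuration with at most $k$ pairs of each of the first two types. Let $u,v\le k$ be the sums of $z_j^2$ over these types. Then $\phi\ge0$ solves the equation
$$\phi=\frac u{\phi+d}+\frac v{\phi+3d}.$$
In particular, it does not depend on the pairs of type 3. Put $\bar\phi=\frac ud+\frac v{3d}$. We have $\bar\phi\ge\phi\ge\bar\phi(1-\phi/d)$ and $\bar\phi^2/d\le2k^2/d^3=\epsilon$. Therefore,
$$|f-\bar\phi|\le\epsilon. \tag{2.1}$$

Fill $N-1$ positions by $k-1$, $k-1$ and $l-1$ pairs of types 1, 2 and 3. Let the numbers of active pairs of these types be independent and uniform on $\{0,\dots,k-1\}$, $\{0,\dots,k-1\}$ and $\{0,\dots,l-1\}$. Denote by $g(z,y)$ the expectation of $f$ as a function of the remaining pair. It satisfies the assumptions of Lemma 2.

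The value $\beta(-d)$ is the expected gain from activating one more pair of type 1. By symmetry of $f$, these gains telescope. Thus, $k\beta(-d)$ is the expected gain from activating $k$ passive pairs of type 1 at once. The same applies to $k\beta(-3d)$ and type 2, and to $l\gamma$ and $l$ pairs of type 3. Using $\mathbf E\xi^2=\frac13$, inequality (2.1), and the independence of $\phi$ from type 3, we obtain
$$k\beta(-d)\ge\frac k{3d}-2\epsilon,\qquad k\beta(-3d)\le\frac k{9d}+2\epsilon,\qquad l\gamma\le\epsilon.$$
Now Lemma 2 gives $4\epsilon\le\frac k{9d}-6\epsilon\le4Kk\epsilon/l$. Hence $l\le Kk$, as required. □

Note that this proof uses only a bounded region, so adding a regularizer that is small on this region does not help. Note also that all displacements have rank at most two. So, up to a constant, the bound survives if the distance in (1.1) is measured in the Frobenius norm or in the nuclear norm.

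## 3 Smoothing the maximal eigenvalue

Let $\varphi\in C^2(0,\infty)$ satisfy $\varphi''>0$, $\varphi'(0+)=-\infty$ and $\varphi'(\infty)=0$. Consider the function
$$f(X)=\min_{t>\lambda_{\max}(X)}\{t+\operatorname{tr}\varphi(tI-X)\}. \tag{3.1}$$
For $\varphi_0(s)=\mu^2/s$ this function is known. It is built from the barrier of Batson, Spielman and Srivastava [3], and it is conjugate to the square-root regularizer of Allen-Zhu, Liao and Orecchia [1]. We show that it has a stable Hessian, and then modify it for large $K$.

The minimizer $t(X)$ in (3.1) is defined by the equation
$$-\sum_i\varphi'(t-\lambda_i(X))=1. \tag{3.2}$$
It is nondecreasing in each eigenvalue, and $t(X+cI)=t(X)+c$. Hence, $|t(X)-t(Y)|\le\|X-Y\|_\infty$, and the matrices $S(X)=t(X)I-X$ satisfy
$$\|S(X)-S(Y)\|_\infty\le2\|X-Y\|_\infty. \tag{3.3}$$
Denote by $q_S(H)$ the form (1.2). In view of (1.3), $\nabla^2f(X)[H,H]=\min_\tau q_{S(X)}(H-\tau I)$. Thus, $f$ is convex, and any inequality between the forms $q_S$ passes to its Hessians.

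For $\varphi_0$, the form is $q^0_S(H)=2\mu^2\operatorname{tr}(S^{-2}HS^{-1}H)$. Let $S\succeq\sigma I\succ0$ and $T\succ0$, and put $\kappa=1+\|T-S\|_\infty/\sigma$. Then $T\preceq\kappa S$. Also, $\|Tv\|_{(2)}\le\kappa\|Sv\|_{(2)}$ for all $v$, that is, $T^2\preceq\kappa^2S^2$. Inverting these two inequalities, we get
$$q^0_S\le\kappa^3q^0_T. \tag{3.4}$$

**Theorem 2** *For all $n\ge2$ and $K\ge2$ we have*
$$\epsilon_K(\lambda_{\max})\asymp\sqrt{n/K}.$$
*Moreover, $\lambda_{\max}$ has a $1$-QSC smoothing with error $12\sqrt n$. Thus, the least value of $M\epsilon$ for its $M$-QSC $\epsilon$-smoothings is of the order $\sqrt n$.*

**Proof:**
The lower bound follows from Theorem 1 with $N=n-1$.

Take first $\varphi=\varphi_0$. The choice $t=\lambda_{\max}(X)+\mu\sqrt n$ shows that the error is at most $2\mu\sqrt n$. By (3.2), $S(X)\succeq\mu I$. Hence, (3.3) and (3.4) give
$$\nabla^2f(X)\preceq\big(1+\tfrac2\mu\|X-Y\|_\infty\big)^3\,\nabla^2f(Y).$$
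So, $f$ is $\frac6\mu$-QSC. For $\mu=8$ it is $2$-stable, which settles the range $K\le54$.

For $K>54$, put $a=\sqrt{432n/K}$, $w=\min\{a,1\}$, $\mu^2=\frac{a^2}{nw}$, and
$$\varphi(s)=\frac{\mu^2}s+\frac{(2-s)_+^3}{3w^2}.$$
By (3.2), $S(X)\succeq(2-w)I\succeq I$. On $[2-w,2]$, the second derivative of the added term is at most $2/w$, while $\varphi_0''\ge\mu^2/4$. Therefore, on $[2-w,\infty)$ we have
$$\varphi_0''\le\varphi''\le\Big(1+\frac8{w\mu^2}\Big)\varphi_0''=\Big(1+\frac K{54}\Big)\varphi_0''\le\frac K{27}\,\varphi_0''.$$
By (1.2), $q_S^0\le q_S\le\frac K{27}q_S^0$ for $S=S(X)$. If $\|X-Y\|_\infty\le1$, then (3.4) holds with $\kappa\le3$. Thus, $f$ is $K$-stable.

Finally, $f(X)\ge t(X)\ge\lambda_{\max}(X)+2-a$. Since $n\mu^2=a\max\{a,1\}$, the choice $t=\lambda_{\max}(X)+2+a$ gives $f(X)\le\lambda_{\max}(X)+2+2a$. Hence, $f-2+a$ is a $3a$-smoothing. □

In particular, any smoothing with error $O(\ln n)$, including the one in [13], must have $K\gtrsim n/\ln^2n$.

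One could hope to do better for a particular linear matrix inequality, by adapting the smoothing to its data. An important case is
$$\phi_C(x)=\lambda_{\max}(C+D(x)),\qquad x\in R^n,$$
with the $l_\infty$-norm on $R^n$. This is the objective in the eigenvalue bound for Max-Cut [6], with real edge weights.

If the off-diagonal entries of $C$ are nonnegative, the hope is justified. Indeed, by the Lie product formula, $\operatorname{tr}e^{C+D(x)}$ is then the Laplace transform of a positive measure on the simplex. The Hessian of its logarithm is the covariance of the tilted measure, whose normalized density changes by at most a factor $e^2$ over unit distances. So, $\epsilon_{e^2}(\phi_C)\le\ln n$. For general signs, the situation is different.

**Theorem 3** *For any $n\ge3$ and $K\ge2$, there exists $C\in\mathcal S_n$ with $\epsilon_K(\phi_C)\asymp\sqrt{n/K}$.*

**Proof:**
The upper bound holds for all $C$ by Theorem 2. Let $N$ be the largest power of two with $3N\le n$. Let $W$ be a Hadamard matrix of order $N$, with columns $w_j\in\{\pm1\}^N$. Define the following vectors, padded by zeros to length $n$:
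$$v_0=\frac{(\mathbf 1,\mathbf 1,0)}{\sqrt{2N}},\qquad v_j=\frac{(w_j,-w_j,\sqrt{2N}e_j)}{2\sqrt N},\qquad x(z,y)=\Big(\frac{Wz}{\sqrt2},-\frac{Wz}{\sqrt2},\,y\Big).$$
The matrix $V=(v_0,\dots,v_N)$ has orthonormal columns, and a direct computation gives
$$V^TD(x(z,y))V=\tfrac12X(z,y).$$
Changing one coordinate of $(z,y)$ by at most one changes $x(z,y)$ by at most one in the $l_\infty$-norm.

Take $C=-L(I-VV^T)$. As $L\to\infty$, the function $2\phi_C(x(z,y))$ decreases to $\phi(z,y)$, uniformly on compact sets. Put $\epsilon_0=\frac{c_0}2\sqrt{N/K}$, and choose $L$ so that the difference is at most $\epsilon_0/2$ on $B_{\epsilon_0}$. If $f$ were a $K$-stable $\frac{\epsilon_0}4$-smoothing of $\phi_C$, then $2f(x(z,y))$ would contradict Theorem 1. □

## 4 Smoothing the spectral radius

Let $A:R^m\to\mathcal S_n$ be an injective linear operator, and let $r=\max_y\operatorname{rank}A(y)$. In [13], the number of iterations for minimizing $\rho(A(y))$ depends on $r$ and not on $n$. The same is true for the price of stability. We measure distances in $R^m$ by $\|A(y)\|_\infty$.

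**Corollary 1** *For $n\ge2$ and $K\ge2$, we have $\epsilon_K(\rho)\asymp\sqrt{n/K}$ on $\mathcal S_n$. The function $\rho(A(y))$ has a $1$-QSC smoothing with error $30\sqrt r$, and this order in $r$ cannot be improved in general.*

**Proof:**
Since $\rho(X)=\lambda_{\max}(X\oplus(-X))$, the upper bound follows from Theorem 2. On any fixed box, $\rho(LI+X(z,y))=L+\phi(z,y)$ for large $L$. Hence, the lower bound follows from Theorem 1. With $n=r$, it also proves the last claim.

For the operator $A$, let $f(y)$ be the minimum over $t>\rho(A(y))$ of
$$\Psi(y,t)=t+36\Big[\operatorname{tr}(tI-A(y))^{-1}+\operatorname{tr}(tI+A(y))^{-1}+\frac{6r-2n}t\Big].$$
For any $y,h,u$, the ranges of $A(y)$, $A(h)$ and $A(u)$ span a space of dimension at most $3r$. So, on the span of $y,h,u$, the operator $A$ has the same nonzero eigenvalues as some linear operator $B$ with values in $\mathcal S_{3r}$. On this span, $\Psi$ is the objective in (3.1) for the matrix $B\oplus(-B)$, with $\varphi=\varphi_0$ and $\mu=6$. In particular, $\Psi_{tt}>0$, and $f$ is smooth by the implicit function theorem. By the proof of Theorem 2, it is convex and $1$-QSC, with error at most $12\sqrt{6r}$. □

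## 5 Smoothing the matrix norms

Let $\nu$ be a norm on $R^n$ that is invariant under permutations and changes of signs, with $\nu(e_1)=1$. Put $\nu(X)=\nu(\lambda(X))$ and $b=\nu(I)$. Then $\|x\|_\infty\le\nu(x)\le b\|x\|_\infty$.

Averaging $f(UXU^T)$ over the orthogonal group preserves convexity, the error and stability. So, it suffices to study invariant smoothings. For them, the curvature along an eigenvalue is bounded below in terms of the inverse cube of its distance to a larger one.

**Lemma 3** *Let $f$ be convex, orthogonally invariant and $K$-stable, and let $g(x)=f(D(x))$. If $\delta=x_1-x_j\ge2$, then*
$$Kg_{jj}(x)\ge\frac{g_1(x)-g_j(x)}{\delta^3}\ge0.$$

**Proof:**
Let $X=D(x)$ and $E=e_1e_j^T+e_je_1^T$. In the matrix $X+\tau E$, the eigenvalues $x_1$ and $x_j$ move by $\pm\tau^2/\delta+O(\tau^4)$. This gives the known formula $\nabla^2f(X)[E,E]=2(g_1-g_j)/\delta$ (see [10]). In particular, $g_1\ge g_j$. Changing the sign of $e_j$, we see that $E$ is orthogonal to all diagonal matrices with respect to $\nabla^2f(X)$.

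Let $U$ be the rotation of the plane $(e_1,e_j)$ by the angle $\theta$ with $\sin\theta=1/\delta$. Then $\|UXU^T-X\|_\infty=1$. For $H=e_je_j^T$, the off-diagonal part of $U^THU$ is $\pm\sin\theta\cos\theta\,E$. Therefore,
$$Kg_{jj}\ge\nabla^2f(UXU^T)[H,H]=\nabla^2f(X)[U^THU,U^THU]\ge\frac{2\cos^2\theta\,(g_1-g_j)}{\delta^3}.$$
It remains to note that $\cos^2\theta\ge\frac34$. □

**Theorem 4** *For any such norm,*
$$\epsilon_K(\nu)\gtrsim\frac1K\max\Big\{b,\frac{\sqrt n}b\Big\}\ge\frac{n^{1/4}}K.$$

**Proof:**
Let $f$ be an invariant $K$-stable $\epsilon$-smoothing. Applying Lemma 1 with $N=1$ to the function $\frac12(f(yI)/b+y)$, we get
$$\epsilon\ge\frac b{8\sqrt K}. \tag{5.1}$$
If $b>\frac{n-1}4$, then $\sqrt n/b\lesssim b$, and we are done. Assume that $b\le\frac{n-1}4$.

Put $\eta=\max\{\epsilon,1\}$, and consider the points $x=(8\eta,\sigma u)$ with $0\le\sigma\le\eta/b$ and $u\in[-1,1]^{n-1}$. For them, $7\eta\le x_1-x_j\le9\eta$. By convexity,
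$$g_1(x)\ge\frac{g(x)-g(0,\sigma u)}{8\eta}\ge\frac34.$$
Since $g$ is convex and $g\le\nu+\epsilon$, we have $\langle\nabla g(x),h\rangle\le\nu(h)$ for all $h$. Hence, $\sum_j|g_j(x)|\le b$.

Let $u$ be uniform on the cube, and put $G(\sigma)=\mathbf E\,g(8\eta,\sigma u)$. Integration by parts and Lemma 3 give
$$G'(\sigma)=\sigma\,\mathbf E\sum_{j\ge2}\frac{1-u_j^2}2\,g_{jj}\ge\frac\sigma{K(9\eta)^3}\Big[\frac{n-1}4-\frac b2\Big]\ge\frac{\sigma(n-1)}{8K(9\eta)^3}.$$
On the other hand, $G(\eta/b)-G(0)\le2\eta$. Thus, $\eta^2\gtrsim n/(Kb^2)$. Finally, $\eta\le8\sqrt K\epsilon$ by (5.1). □

For the $l_p$-norms we have $b=n^{1/p}$. Let us show that both terms in Theorem 4 are attained.

**Theorem 5** *Let $1<p\le\infty$ and $\omega=n^{\max\{1/p,\,1/2-1/p\}}$. The norm $\|X\|_{(p)}$ has a $1$-QSC smoothing with error $C_p\,\omega$, where $C_p$ depends only on $p$. Hence, for $K\ge2$,*
$$\epsilon_K(\|\cdot\|_{(p)})\asymp n^{\max\{1/p,\;1/2-1/p\}},$$
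*with constants depending only on $p$ and $K$.*

**Proof:**
The lower bound is given by Theorem 4, and the case $p=\infty$ by Corollary 1. Let $p<\infty$. In this proof, the constants may depend on $p$.

*Construction.* Put $\Phi(Z)=\operatorname{tr}|Z|^p$ and
$$Z=\begin{pmatrix}X&I\\ I&-X\end{pmatrix},\qquad \ell=\big(\tfrac12\Phi(Z)\big)^{1/p}.$$
Since $Z^2=(I+X^2)\oplus(I+X^2)$, we have $I\preceq|Z|\preceq\ell I$ and $\|X\|_{(p)}\le\ell\le\|X\|_{(p)}+\omega$. Define $f(X)=\min_{t>0}\Psi(X,t)$, where
$$\Psi=\frac{p-1}p\,t+P+R,\qquad P=\frac{\Phi(Z)}{2p\,t^{p-1}},\qquad R=\frac{\|X\|_{(2)}^2}{t^3}+\frac{13\omega^2}t.$$
By Young's inequality, $f\ge\ell$. Since $\|X\|_{(2)}\le\omega\|X\|_{(p)}$, the choice $t=\ell+\omega$ gives $f\le\ell+15\omega$. Thus, the error is at most $16\omega$. Up to rescaling, it remains to prove that $f$ is convex and $O(1)$-QSC.

We have $\Psi_{tt}>0$, and the equation $\Psi_t=0$ forces $t\ge\max\{\ell,\omega\}$. Since $n\le\omega^4$, at the minimizer
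$$I\preceq|Z|\preceq tI,\qquad \|X\|_{(2)}\le\omega t,\qquad \sqrt n\le\omega t,\qquad\|Z\|_{(2)}\le2\omega t. \tag{5.2}$$

*The second derivative.* For a direction $h=(H,\alpha t)$, put $\tilde H=(H\oplus(-H))-\alpha Z$. Using homogeneity of $\Phi$ and (5.2), we obtain
$$\nabla^2P[h,h]=\frac{t^{1-p}}{2p}\nabla^2\Phi(Z)[\tilde H,\tilde H], \tag{5.3}$$
$$\begin{aligned}\nabla^2R[h,h]&=\frac{2\|H\|_{(2)}^2-12\alpha\operatorname{tr}(XH)+12\alpha^2\|X\|_{(2)}^2}{t^3}+\frac{26\omega^2\alpha^2}t\\ &\ge\frac{\|H\|_{(2)}^2}{t^3}+\frac{\omega^2\alpha^2}t.\end{aligned} \tag{5.4}$$
By (6.1), the form $\nabla^2\Phi(Z)$ is equivalent to the squared norm $\|\cdot\|_Z^2$ defined in the Appendix. We can compute this norm in the basis $(v_i,0),(0,v_i)$, where $v_i$ are the eigenvectors of $X$. The off-diagonal block of $\tilde H$ is $-\alpha I$. Hence, $\|\tilde H\|_Z^2\gtrsim\alpha^2\operatorname{tr}|Z|^{p-2}$.

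Denote $Q(h)=\nabla^2\Psi[h,h]$ and $\Lambda=t^{1-p}\operatorname{tr}|Z|^{p-2}+\omega^2/t$. We have proved that
$$Q(h)\gtrsim t^{1-p}\|\tilde H\|_Z^2+t^{-3}\|H\|_{(2)}^2+\Lambda\alpha^2. \tag{5.5}$$
In view of (1.3), $f$ is convex.

*The third derivative.* Let $\|\Delta\|_\infty=1$. Write $\hat\Delta=(\Delta,\beta t)$ and $\tilde\Delta=(\Delta\oplus(-\Delta))-\beta Z$. The rows of $\Delta$ have length at most one in any orthonormal basis. Therefore,
$$Q(\hat\Delta)\le Q(\Delta,0)\lesssim t^{1-p}\operatorname{tr}|Z|^{p-2}+n/t^3\le\Lambda.$$
By (5.5), this implies $|\beta|\lesssim1$ and $t^{1-p}\|\tilde\Delta\|_Z^2\lesssim\Lambda$.

Differentiating (5.3) along $\hat\Delta$, with $h$ fixed, we get
$$\nabla^3P[h,h,\hat\Delta]=\frac{t^{1-p}}{2p}\Big\{\nabla^3\Phi[\tilde H,\tilde H,\Delta\oplus(-\Delta)]-(p-1)\beta\,\nabla^2\Phi[\tilde H,\tilde H]-2\alpha\,\nabla^2\Phi[\tilde H,\tilde\Delta]\Big\}.$$
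By Lemma 4, the first term contributes $O(t^{1-p}\|\tilde H\|_Z^2+t^{-3}\|\tilde H\|_{(2)}^2)$. This is $O(Q(h))$ by (5.2) and (5.5). The second term contributes $O(Q(h))$, since $|\beta|\lesssim1$. The third one contributes $O(|\alpha|\sqrt{\Lambda Q(h)})$, which is again $O(Q(h))$.

Next, differentiate the identity in (5.4). Each of its four terms is $O(Q(h))$, and the variation of $t$ multiplies it by $O(\beta)$. The variation of $X$ gives
$$t^{-3}\big[-12\alpha\operatorname{tr}(\Delta H)+24\alpha^2\operatorname{tr}(X\Delta)\big].$$
This is also $O(Q(h))$, because $\|\Delta\|_{(2)}$ and $\|X\|_{(2)}$ are at most $\omega t$.

Thus, $|\nabla^3\Psi[h,h,\hat\Delta]|\lesssim Q(h)$. Taking $h=\hat H$ in (1.3), we conclude that $f$ is $O(1)$-QSC. □

Let us compare this with the vector case. For diagonal $X$, the matrix $Z$ splits into $2\times2$ blocks, and on each block $|Z|$ is a multiple of the identity. Applied to each block, Lemma 4 holds without its last term. So, the same proof works with $\omega=n^{1/p}$ if the term $\|X\|_{(2)}^2/t^3$ is removed from $R$. Together with the argument for (5.1), this shows that the vector $l_p$-norm has stable smoothing error of the order $n^{1/p}$ for all $1<p<\infty$. Hence, passing to matrices costs only a constant factor for $p\le4$, and a factor of the order $n^{1/2-2/p}$ for $4<p<\infty$.

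## 6 Appendix: The third derivative of the power trace function

Let $1<p<\infty$ and $\Phi(Z)=\operatorname{tr}|Z|^p$. All constants below may depend on $p$. For an invertible symmetric matrix $Z$, define
$$\|H\|_Z^2=\sum_{i,j}(\zeta_i+\zeta_j)^{p-2}H_{ij}^2,$$
where $\zeta_i$ are the eigenvalues of $|Z|$, and the entries are taken in any orthonormal eigenbasis of $|Z|$. For $\varphi(x)=|x|^p$, the divided difference in (1.2) is homogeneous of degree $p-2$. It is also continuous and positive outside the origin. Therefore,
$$\nabla^2\Phi(Z)[H,H]\asymp\|H\|_Z^2. \tag{6.1}$$
The next estimate uses the standard device of expanding a matrix function into resolvents.

**Lemma 4** *If $I\preceq|Z|\preceq tI$ and $\|\Delta\|_\infty\le1$, then*
$$|\nabla^3\Phi(Z)[H,H,\Delta]|\lesssim\|H\|_Z^2+t^{p-4}\|H\|_{(2)}^2.$$

**Proof:**
For $p=4$, the derivative equals $8\operatorname{tr}[\Delta(ZH^2+HZH+H^2Z)]$. Its absolute value is at most $24\|ZH\|_{(2)}\|H\|_{(2)}\le24\|H\|_Z^2$.

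Let $p\ne4$. Choose an integer $m$ with $2m-3\ge3p$. Put $u_\pm(x)=x/(x\pm\mathrm i)$ and $\psi=u_+^mu_-^m$. By a change of variable,
$$|x|^p=c\int_0^\infty s^{p-1}\psi(x/s)\,ds$$
for some $c>0$. The derivative of $u_\pm(Y)$, or of a resolvent $(Y\pm\mathrm iI)^{-1}$, is a constant times the direction of differentiation placed between two resolvents. Near an invertible $Z$, the derivatives of $\operatorname{tr}\psi(Z/s)$ of order at most three are $O(1)$ for $s\le1$ and $O(s^{-2m})$ for $s\ge1$. So, we can differentiate under the integral.

It follows that $\nabla^3\Phi(Z)[H,H,\Delta]$ is a fixed linear combination of integrals
$$\int_0^\infty s^{p-4}T_s\,ds,\qquad T_s=\operatorname{tr}(\Delta AHBHC).$$
Here $A$, $B$ and $C$ are products of the matrices $u_\pm(Z/s)$ and $(Z/s\pm\mathrm iI)^{-1}$. Each of them contains a resolvent. Together they contain at least $2m-3$ factors $u_\pm$, so one of them contains at least $p$ such factors. Each of them is adjacent to a matrix $H$. By the Cauchy–Schwarz inequality, these facts give two bounds:
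$$|T_s|\lesssim\sum_{i,j}\frac{s^3H_{ij}^2}{(s+\zeta_i)^2(s+\zeta_j)}, \tag{6.2}$$
$$|T_s|\le\|H\|_{(2)}\,\big\|\min\{1,|Z|/s\}^pH\big\|_{(2)}. \tag{6.3}$$
In (6.2), the decay of $B$ is shared equally between the two matrices $H$.

Let $p<2$. Since all $\zeta_i\ge1$, the denominator in (6.2) is at least $s(s+\max\{\zeta_i,\zeta_j\})$. Also, $\int_0^\infty s^{p-2}(s+\zeta)^{-1}ds\asymp\zeta^{p-2}$. Hence, each integral is $O(\|H\|_Z^2)$.

Let $p\ge2$, and put $q=\frac p2-1$. Then $\|H\|_{(2)}\le\||Z|^qH\|_{(2)}\le\|H\|_Z$. By (6.2), the range $s\le1$ contributes $O(\|H\|_{(2)}^2)$. For $s\ge1$, we use (6.3) and the inequality
$$\min\{1,\zeta/s\}^p\le(\zeta/s)^q\min\{1,t/s\}^{p-q},\qquad\zeta\le t.$$
This range contributes at most
$$\|H\|_{(2)}\|H\|_Z\Big[\int_1^ts^{p/2-3}ds+t^{p-q}\int_t^\infty s^{-4}ds\Big]\lesssim(1+t^{p/2-2})\,\|H\|_{(2)}\|H\|_Z,$$
where we have used $p\ne4$. The last expression is $O(\|H\|_Z^2+t^{p-4}\|H\|_{(2)}^2)$. □
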